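# On the Inequivalence of Holographic and Complex Embeddings at Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hayashi and Shimbo proved that holographic embeddings (HolE) and complex embeddings (ComplEx) can be converted into each other with essentially the same number of real parameters. We show that no such equivalence holds when parameters are counted in bits. We exhibit a knowledge graph that HolE represents with $n$ bits per entity, and for which fixed-point ComplEx needs $\Theta(n\log n)$ bits merely to rank true objects above false ones. A superlinear bound persists for floating-point numbers and for arbitrary componentwise codebooks of a common size. With bounded integer components, the required ComplEx dimension is $n^{2-o(1)}$, and $3n^2$ suffices. Conversely, bounded integer ComplEx converts exactly to binary HolE of almost linear dimension.

## 1 Introduction

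A knowledge graph records which relations hold between which entities, and vector embeddings are a standard means of predicting its missing links. Two widely used models are the *holographic embeddings* (HolE) of Nickel et al. (2016) and the *complex embeddings* (ComplEx) of Trouillon et al. (2016). Because a vector is stored for every entity, memory is a major cost. This has led to embeddings with as little as one bit per component (Kishimoto et al., 2019).

Hayashi and Shimbo (2017) showed that the Fourier transform turns $n$-dimensional HolE into ComplEx. Scoring then takes $O(n)$ operations instead of $O(n\log n)$, and an entity still occupies $n$ floating-point numbers. They also converted $m$-dimensional ComplEx into $(2m+1)$-dimensional HolE. Trouillon and Nickel (2017) likewise concluded that the models have the same memory complexity, and Wang et al. (2018) used the equivalence to transfer expressiveness bounds between them. All of these analyses treat a real number as one unit of storage.

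In this paper, we ask how much of the equivalence survives when storage is measured in bits. The conversion may be arbitrary: it need not be linear, use the Fourier transform, or preserve scores.

We first show that the logarithmic factor saved in arithmetic operations reappears in space. Converting binary HolE to fixed-point ComplEx of linear dimension multiplies the storage by $\Theta(\log n)$ in the worst case, so rounding the Fourier transform is optimal up to a constant factor. We then keep the precision bounded and let the dimension grow. Here the two directions separate polynomially. From HolE to ComplEx the dimension must be almost squared, whereas from ComplEx to HolE it grows almost linearly.

We know of no earlier superlinear lower bound for conversion between these models. Bhattacharjee and Dasgupta (2020) studied the precision of relation embeddings through a notion of margin. Low real dimension is known not to imply a large margin (Hatami et al., 2022; Ahmed et al., 2024), but these results do not compare two models at the same precision. Bürgisser and Lotz (2004) proved an $\Omega(n\log n)$ bound for circular convolution on bilinear circuits with bounded coefficients. Their bound counts operations and assumes linear preprocessing, while ours counts bits and allows any preprocessing.

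## 2 Preliminaries

We write $i$ for the imaginary unit, $\odot$ for the elementwise product, and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural unless a base is shown. Implied constants are absolute, and $n$ is assumed to be sufficiently large.

Vectors in $\mathbb R^n$ are indexed modulo $n$. Circular correlation is given by $[\mathbf x\star\mathbf y]_j=\sum_k x_{k-j}y_k$. The discrete Fourier transform (DFT) $\hat{\mathbf x}$ of $\mathbf x$ satisfies

$$\widehat{\mathbf x\star\mathbf y}=\overline{\hat{\mathbf x}}\odot\hat{\mathbf y},\qquad \|\hat{\mathbf x}\|^2=n\|\mathbf x\|^2. \tag{1}$$

We use two published results besides textbook inequalities.

*Convex concentration* (Talagrand, 1995; see Tao, 2012, Theorem 2.1.13). There are constants $C,c>0$ such that, if $\boldsymbol\xi$ is uniform on $\{\pm1\}^d$ and $F:\mathbb R^d\to\mathbb R$ is convex and $\lambda$-Lipschitz, then for all $\tau>0$,

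$$\Pr\big[\,|F(\boldsymbol\xi)-\mathbb E F(\boldsymbol\xi)|\ge\tau\,\big]\le C e^{-c\tau^2/\lambda^2}. \tag{2}$$

In particular, $F(\boldsymbol\xi)$ has variance $O(\lambda^2)$.

*Progression-free sets* (Behrend, 1946). For every $k\ge2$ there are $R\le k\,e^{O(\sqrt{\log k})}$ and $d_1,\dots,d_k\in\{1,\dots,R\}$ such that $d_j+d_l=2d_{j'}$ only if $j=l=j'$.

## 3 Embeddings at finite precision

### 3.1 HolE, ComplEx, and consistency

HolE assigns vectors $\mathbf w_r,\mathbf e_s,\mathbf e_o\in\mathbb R^n$ to a relation $r$ and entities $s,o$. ComplEx assigns vectors $\boldsymbol\omega_r,\boldsymbol\varepsilon_s,\boldsymbol\varepsilon_o\in\mathbb C^m$. Their scores are

$$f_{\rm HolE}(r,s,o)=\mathbf w_r\cdot(\mathbf e_s\star\mathbf e_o),\qquad f_{\rm ComplEx}(r,s,o)=\operatorname{Re}\big(\boldsymbol\omega_r^{\rm T}(\boldsymbol\varepsilon_s\odot\overline{\boldsymbol\varepsilon_o})\big).$$

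The equivalence of Hayashi and Shimbo rests on the identity

$$\mathbf w\cdot(\mathbf x\star\mathbf y)=\sum_{u,v}w_{v-u}x_uy_v=\frac1n\operatorname{Re}\sum_k\hat w_k\hat x_k\overline{\hat y_k}. \tag{3}$$

We call HolE *binary* if all components are $\pm1$. Let $\mathcal G_n$ be the knowledge graph whose entity set and relation set are both $\{\pm1\}^n$, and in which a triple $(\mathbf w,\mathbf x,\mathbf y)$ is true exactly when $\mathbf w\cdot(\mathbf x\star\mathbf y)>0$. By construction, binary HolE represents $\mathcal G_n$ with $n$ bits per entity.

Embeddings are *consistent* with a graph if, for every query $(r,s,?)$, each true object scores higher than each false object. This is weaker than preserving scores up to positive scaling. It is also weaker than the consistency of Wang et al. (2018), which compares triples with different subjects as well.

### 3.2 Number formats and main results

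Let $S$ be the number of bits that ComplEx stores per entity. We consider three formats.

- **Codebook.** For each $j$, the $j$th component of every entity vector lies in a set $A_j\subset\mathbb C$ with $|A_j|\le2^b$, where $b\ge1$. Here $S=mb$. This covers floating-point numbers and learned scalar quantizers.
- **Grid.** The $j$th component of every entity vector is $\mu_j+\lambda_ja+\lambda_j'a'$. The constants $\mu_j,\lambda_j,\lambda'_j\in\mathbb C$ are shared by all entities, and $a,a'$ are unsigned binary integers occupying $b_j$ bits together. Here $S=\sum_jb_j$. This covers uniform quantization with a separate scale, offset, and width for each component.
- **Fixed point of height $B\ge1$.** The real and imaginary parts of all entity and relation components are integers in $[-B,B]$. Here $S=2m\lceil\log_2(2B+1)\rceil$.

Fixed point is a special case of the other two formats. In those two, the relation vectors are arbitrary complex vectors, and their storage is not charged.

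**Theorem 1.** *Let $n$ be a power of two, and consider ComplEx embeddings of dimension $m$ consistent with $\mathcal G_n$.*

*(a) In the codebook format, $S=\Omega(n\log\log n)$.*

*(b) In the grid format, $S+m\log\log n=\Omega(n\log n)$. Moreover, $S=\Omega(n\log n/\log\log n)$ for every $m$.*

*(c) There are such embeddings in fixed point with $m=n$ and $S=O(n\log n)$.*

**Theorem 2.** *Let $n$ be a power of two. Fixed-point ComplEx embeddings of height $B$ consistent with $\mathcal G_n$ satisfy*

$$m=\Omega\!\left(\frac{n^2}{B^3\log^{3/2}n}\right)\qquad\text{and}\qquad S=\Omega(n\log n).$$

*The bound on $m$ already holds for a subgraph with one relation and polynomially many entities. On the other hand, $B=1$ and $m=3n^2$ suffice to reproduce all scores of binary HolE exactly.*

**Theorem 3.** *Fixed-point ComplEx embeddings of height $B$ and dimension $m$ can be converted to binary HolE of dimension at most $k\,e^{O(\sqrt{\log k})}$, where $k=4B^3m$, so that $f_{\rm HolE}=16f_{\rm ComplEx}$.*

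Table 1: Bits per entity needed for consistency with $\mathcal G_n$.

| model | bits per entity |
|---|---|
| binary HolE | at most $n$ |
| ComplEx, codebook | $\Omega(n\log\log n)$ and $O(n\log n)$ |
| ComplEx, grid, dimension $O(n)$ | $\Theta(n\log n)$ |
| ComplEx, fixed point, any dimension | $\Theta(n\log n)$ |
| ComplEx, fixed point, bounded height | $n^{2-o(1)}$ |

The lower-bound proofs never use the fact that an entity has the same vector as subject and as object. They therefore also apply to CP decomposition, including the binarized model of Kishimoto et al. (2019).

### 3.3 Two consequences of consistency

Fix ComplEx embeddings consistent with $\mathcal G_n$, and define

$$\mathbf z(\mathbf x,\mathbf y)=\boldsymbol\varepsilon_{\mathbf x}\odot\overline{(\boldsymbol\varepsilon_{\mathbf y}-\boldsymbol\varepsilon_{-\mathbf y})}.$$

If the HolE score of $(\mathbf w,\mathbf x,\mathbf y)$ is nonzero, exactly one of $\mathbf y$ and $-\mathbf y$ is a true object. Hence

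$$\operatorname{sign}\operatorname{Re}\big(\boldsymbol\omega_{\mathbf w}^{\rm T}\mathbf z(\mathbf x,\mathbf y)\big)=\operatorname{sign}\big(\mathbf w\cdot(\mathbf x\star\mathbf y)\big)\quad\text{whenever the right side is nonzero.} \tag{4}$$

For even $n$, it follows that

$$m\ge n/4. \tag{5}$$

To see this, let $\mathbf y_j$ be the all-ones vector with its $j$th component negated. The vector $\mathbf y_0\star\mathbf y_j$ has $j$th component $n$ and all other components $n-4$. If the components of $\mathbf w$ sum to zero, then $\mathbf w\cdot(\mathbf y_0\star\mathbf y_j)=4w_j$, and the first $n/2$ components of such a $\mathbf w$ are arbitrary. By Eq. (4), real linear functionals realize every sign pattern on the vectors $\mathbf z(\mathbf y_0,\mathbf y_j)$, $0\le j<n/2$. These vectors are thus linearly independent in $\mathbb C^m\cong\mathbb R^{2m}$.

## 4 Space requirement of complex embeddings

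This section proves Theorem 1. For the lower bounds, we show that sums of polylogarithmically many vectors $\mathbf z(\mathbf x,\mathbf y)$ must take $e^{\Omega(n\log n)}$ distinct values. Short words cannot produce so many sums.

### 4.1 Rounding in the frequency domain

We start with part (c). Let $Q=7(n+1)^2$. Represent each entity or relation $\mathbf x$ by $Q\hat{\mathbf x}$, with real and imaginary parts rounded to the nearest integers. The height is $O(n^3)$, so $S=O(n\log n)$.

After division by $Q$, each component is within $1/Q$ of its exact value and has modulus at most $n+1$. Each product $\hat w_k\hat x_k\overline{\hat y_k}$ therefore changes by at most $3(n+1)^2/Q<1/2$. By Eq. (3), $f_{\rm ComplEx}/(nQ^3)$ differs from the integer $f_{\rm HolE}$ by less than $1/2$, which implies consistency.

### 4.2 A single random correlation

Call $\mathbf d\in\mathbb R^n$ *$N$-flat* if $\|\mathbf d\|\le2\sqrt N$ and $\frac1n\|\hat{\mathbf d}\|_1\ge\frac12\sqrt N$. The second part of the next lemma follows the distance estimate of Tao and Vu (2006).

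**Lemma 1.** *There is a constant $\kappa>0$ for which the following hold, where $\mathbf x$ and $\mathbf y$ are uniform on $\{\pm1\}^n$.*

*(i) The vector $\mathbf x$ is $n$-flat except with probability at most $e^{-\kappa n}$. If $n^{0.9}\le N\le n$ and $\tilde{\mathbf x}$ is obtained by resampling the first $N$ components of $\mathbf x$, then $\mathbf x-\tilde{\mathbf x}$ is $N$-flat except with probability at most $e^{-\kappa N}$.*

*(ii) For every fixed $N$-flat $\mathbf d$ and every $\mathbf u\in\mathbb R^n$,*

$$\Pr\big[\|\mathbf d\star\mathbf y-\mathbf u\|\le\sqrt{Nn}/64\big]\le e^{-\kappa n}.$$

*Proof.* (i) Let $\mathbf d$ be $\mathbf x$ (with $N=n$) or $\mathbf x-\tilde{\mathbf x}$. The bound on $\|\mathbf d\|$ always holds. Each $\hat d_k$ is a sum of $N'\ge N$ independent signs with coefficients of modulus one. Thus $\mathbb E|\hat d_k|^2=N'$ and $\mathbb E|\hat d_k|^4\le3N'^2$, and Hölder's inequality gives $\mathbb E|\hat d_k|\ge\sqrt{N/3}$. The norm $\frac1n\|\hat{\mathbf d}\|_1$ is at most $\|\mathbf d\|$, so it is a convex $\sqrt2$-Lipschitz function of the signs. Since $1/\sqrt3>1/2$, the claim follows from Eq. (2).

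(ii) Let $T=\{k:|\hat d_k|\ge\sqrt N/4\}$. By the Cauchy–Schwarz inequality,

$$\tfrac12\sqrt N\le\tfrac1n\|\hat{\mathbf d}\|_1\le\tfrac14\sqrt N+2\sqrt{N|T|/n},$$

so $|T|\ge n/64$. Define

$$F(\mathbf y)=\Big(\frac1n\sum_{k\in T}\big|\hat y_k-\hat u_k/\overline{\hat d_k}\big|^2\Big)^{1/2}.$$

This function is convex and 1-Lipschitz, and Eq. (1) gives $\|\mathbf d\star\mathbf y-\mathbf u\|\ge\frac14\sqrt N\,F(\mathbf y)$. Also $\mathbb EF^2\ge|T|$, so $\mathbb EF\ge\sqrt n/8-O(1)$. By Eq. (2), the event $F\le\sqrt n/16$ has probability $e^{-\Omega(n)}$. ∎

### 4.3 Sums of random correlations

A single correlation has at most $2n$ bits of entropy. We now show that a sum of $\Theta(\log n)$ correlations has $\Omega(n\log n)$ bits, even at a coarse resolution. Related entropy properties of binary convolutions appear in the streaming lower bounds of Clifford et al. (2015). Set

$$L=\Big\lfloor\frac{\log n}{40\log1000}\Big\rfloor,\qquad\rho=n^{0.94},\qquad\eta=e^{-\kappa Ln/3}.$$

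**Lemma 2.** *Let $P=(\mathbf x_l,\mathbf y_l)_{l=1}^L$ consist of independent uniform sign vectors. For $\boldsymbol\alpha\in[1,2]^L$, let $A(P)=\sum_l\alpha_l\,\mathbf x_l\star\mathbf y_l$. There is a set $X_{\boldsymbol\alpha}$ of outcomes with $\Pr[P\in X_{\boldsymbol\alpha}]\le e^{-n^{0.01}}$ such that, for every $\mathbf u\in\mathbb R^n$,*

$$\Pr\big[P\notin X_{\boldsymbol\alpha}\text{ and }\|A(P)-\mathbf u\|\le\rho\big]\le\eta. \tag{6}$$

*Proof.* Let $X=X_{\boldsymbol\alpha}$ be the set of outcomes $p$ with $\Pr[\|A(P)-A(p)\|\le2\rho]>\eta$. A ball of radius $\rho$ that contains $A(p)$ lies within distance $2\rho$ of $A(p)$. Applying this to any $p\notin X$ in the event of Eq. (6) proves that equation.

It remains to bound the probability of $X$. Choose a maximal subset of $A(X)$ with pairwise distances greater than $4\rho$. The balls of radius $2\rho$ around its points are disjoint, and each has probability greater than $\eta$. Hence $A(X)$ is covered by at most $1/\eta$ balls of radius $4\rho$.

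Let $N_l=1000^{2l}\lceil n^{0.9}\rceil$, so that $N_l\le2n^{0.95}$ for $l\le L$. Obtain $\tilde P$ from $P$ by resampling the first $N_l$ components of each $\mathbf x_l$, and put $\mathbf d_l=\mathbf x_l-\tilde{\mathbf x}_l$. Given the components that are not resampled, $P$ and $\tilde P$ are independent and identically distributed. Jensen's inequality therefore gives

$$\Pr[P\in X]^2\le\Pr[P\in X,\ \tilde P\in X]. \tag{7}$$

In the event on the right, the vector

$$A(P)-A(\tilde P)=\sum_l\alpha_l\,\mathbf d_l\star\mathbf y_l \tag{8}$$

lies in one of at most $\eta^{-2}$ fixed balls of radius $8\rho$.

Call $(P,\tilde P)$ *regular* if, for every $l$, the vector $\mathbf d_l$ is $N_l$-flat and $\|\mathbf d_l\star\mathbf y_l\|\le3\sqrt{N_ln}$. Given $\mathbf d_l$, the last norm is a convex function of $\mathbf y_l$. Its Lipschitz constant is at most $\|\mathbf d_l\|_1\le2N_l$, and its mean is at most $\sqrt n\|\mathbf d_l\|\le2\sqrt{N_ln}$. By Eq. (2) and Lemma 1(i), regularity fails with probability at most $e^{-n^{0.04}}$.

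Now fix flat vectors $\mathbf d_1,\dots,\mathbf d_L$ and one ball of radius $8\rho$. Let $Y$ be the set of tuples $(\mathbf y_1,\dots,\mathbf y_L)$ for which regularity holds and the sum (8) lies in this ball. If two members of $Y$ agree in all positions after $l$, then

$$\|\mathbf d_l\star(\mathbf y_l-\mathbf y_l')\|\le16\rho+12\sum_{k<l}\sqrt{N_kn}\le16\rho+\frac{12}{999}\sqrt{N_ln}\le\frac{\sqrt{N_ln}}{64},$$

where the last step uses $\sqrt{N_ln}\ge n^{0.95}$. By Lemma 1(ii), once $\mathbf y_{l+1},\dots,\mathbf y_L$ are fixed, at most a fraction $e^{-\kappa n}$ of the choices of $\mathbf y_l$ extend to a member of $Y$. Thus $Y$ has density at most $e^{-\kappa Ln}=\eta^3$.

The $\mathbf y_l$ are independent of the $\mathbf d_l$. Summing over the balls in Eq. (7), we obtain $\Pr[P\in X]^2\le e^{-n^{0.04}}+\eta$. ∎

### 4.4 Sequences separated by relations

Consistency constrains only signs, so we must turn Lemma 2 into a statement about true and false triples. For a pair $p=(\mathbf x,\mathbf y)$ of entities, write $\mathbf v(p)=\mathbf x\star\mathbf y$. Let $t=L^4$.

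**Lemma 3.** *There is a family of $e^{\Omega(n\log n)}$ sequences $(p_1,\dots,p_t)$ of entity pairs with the following property. For any two distinct members $(p_l)$ and $(p_l')$, some $\mathbf w\in\{\pm1\}^n$ satisfies*

$$\mathbf w\cdot\mathbf v(p_l)>0>\mathbf w\cdot\mathbf v(p_l')\qquad\text{for every $l$ with }p_l\ne p'_l. \tag{9}$$

The proof treats combinations with few and with many large coefficients separately, as in Rudelson and Vershynin (2008).

*Proof.* Let $H=\lfloor e^{\kappa n/(10L^3)}\rfloor$ and $\Gamma=\{0,\frac1n,\frac2n,\dots,1\}$. Draw independent uniform pairs $p_{l,a}$ for $1\le l\le t$ and $1\le a\le H$, and put $\mathbf v_{l,a}=\mathbf v(p_{l,a})$. Each index vector $I\in\{1,\dots,H\}^t$ selects a sequence $(p_{l,I_l})_l$.

*Step 1: good index vectors.* Call $I$ *good* if both of the following hold.

- For every $l$, we have $\|\mathbf v_{l,I_l}\|_\infty\le n^{0.51}$, and hence $\|\mathbf v_{l,I_l}\|\le n^{1.01}$.
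- For every $J\subset\{1,\dots,t\}$ of size $L$ and every $\boldsymbol\beta\in\Gamma^J$ with $0<\max\boldsymbol\beta\le2\min\boldsymbol\beta$, we have $(p_{l,I_l})_{l\in J}\notin X_{\boldsymbol\beta/\min\boldsymbol\beta}$.

By Hoeffding's inequality and Lemma 2, a fixed $I$ fails to be good with probability at most

$$2tn\,e^{-n^{0.02}/2}+(tn)^Le^{-n^{0.01}}=o(1).$$

By Markov's inequality, at least half of all index vectors are good with probability $1-o(1)$.

*Step 2: two union bounds.* With probability $1-o(1)$, both of the following also hold.

(A) Every combination of at most $L^3$ of the vectors $\mathbf v_{l,a}$, with distinct indices and with coefficients in $\pm\Gamma$ of which one is $\pm1$, has norm greater than $n/64$.

(B) Let $I$ be good, let $I'\ne I$, and let $\Delta=\{l:I_l\ne I_l'\}$. Suppose that $\boldsymbol\alpha,\boldsymbol\alpha'\in\Gamma^\Delta$ and that some $L$ components of $\boldsymbol\alpha$ have minimum $\lambda>0$ and maximum at most $2\lambda$. Then

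$$\Big\|\sum_{l\in\Delta}\big(\alpha_l\mathbf v_{l,I_l}-\alpha_l'\mathbf v_{l,I_l'}\big)\Big\|>\lambda\rho.$$

For (A), condition on all pairs except one with coefficient $\pm1$. By Lemma 1, a fixed combination fails with probability at most $2e^{-\kappa n}$. The number of combinations is at most $(tH(2n+1))^{L^3}\le e^{\kappa n/10+o(n)}$.

For (B), fix $I,I',\boldsymbol\alpha,\boldsymbol\alpha'$ and the $L$ components. The corresponding $L$ pairs occur nowhere else in the sum. Condition on all other pairs and divide by $\lambda$. By Eq. (6), the probability that $I$ is good and the inequality fails is at most $\eta=e^{-\kappa Ln/3}$. The number of choices is at most $H^{2t}(n+1)^{2t}t^L\le e^{\kappa Ln/5+o(n)}$.

Fix an outcome for which the conclusions of Steps 1 and 2 hold.

*Step 3: distance from the origin.* Take good $I\ne I'$, and let $V$ consist of the vectors $\mathbf v_{l,I_l}$ and $-\mathbf v_{l,I'_l}$ for $l\in\Delta$. We claim that every convex combination of $V$ has norm at least $n^{0.91}$.

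Multiply the combination by a factor of at most $2t$ so that its largest coefficient is 1. Then round the coefficients down to $\Gamma$, which moves the vector by at most $2tn^{0.01}$. Call a rounded coefficient *large* if it is at least $n^{-0.02}$.

If at most $L^3$ coefficients are large, (A) shows that the rounded combination has norm at least $n/64-2tn^{0.99}$.

Otherwise, cover $[n^{-0.02},1]$ by $O(L)$ dyadic intervals. Among more than $L^3$ large coefficients, some $L$ lie in one interval and are all attached to $I$ or all attached to $I'$. Applying (B), with $I$ and $I'$ exchanged if necessary, gives norm greater than $n^{-0.02}\rho=n^{0.92}$.

In both cases the original combination has norm at least $(n^{0.92}-2tn^{0.01})/(2t)\ge n^{0.91}$.

*Step 4: a binary relation vector.* Let $\mathbf u$ be the point of the convex hull of $V$ nearest to the origin. Then $\|\mathbf u\|_\infty\le n^{0.51}$, and $\mathbf u\cdot\mathbf v\ge\|\mathbf u\|^2\ge n^{1.82}$ for every $\mathbf v\in V$.

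Choose $\mathbf w\in\{\pm1\}^n$ with independent components and mean $\mathbf u/n^{0.51}$. For $\mathbf v\in V$, the product $\mathbf w\cdot\mathbf v$ has mean at least $n^{1.31}$ and variance at most $n^{2.02}$. By Chebyshev's inequality, all these products are positive with probability at least $1-2tn^{-0.6}>0$.

This proves Eq. (9). It also shows that distinct good index vectors select distinct sequences. There are at least $H^t/2=e^{\Omega(Ln)}$ of them. ∎

### 4.5 Counting bits

We finish with the summability argument of threshold logic (Chow, 1961; Elgot, 1961). To each sequence in Lemma 3, attach the vector $\mathbf Z=\sum_l\mathbf z(p_l)\in\mathbb C^m$. For two distinct sequences, Eqs. (4) and (9) provide a relation $\mathbf w$ with

$$\operatorname{Re}\big(\boldsymbol\omega_{\mathbf w}^{\rm T}(\mathbf Z-\mathbf Z')\big)=\sum_{l:\,p_l\ne p_l'}\Big(\operatorname{Re}\boldsymbol\omega_{\mathbf w}^{\rm T}\mathbf z(p_l)-\operatorname{Re}\boldsymbol\omega_{\mathbf w}^{\rm T}\mathbf z(p_l')\Big)>0.$$

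The vectors $\mathbf Z$ are therefore all different. If their $j$th component takes $q_j$ values, then

$$\sum_{j}\log q_j=\Omega(n\log n). \tag{10}$$

In the codebook format, the $j$th component of $\mathbf z(p)$ takes at most $8^b$ values. A sum of $t$ terms is determined by the multiplicities of these values, so $q_j\le(t+1)^{8^b}$. Eq. (10) gives $m8^b\log\log n=\Omega(n\log n)$. If $8^b\le\sqrt{\log n}$, then already $m\ge n\log\log n$. Otherwise $b=\Omega(\log\log n)$, and Eq. (5) gives $mb=\Omega(n\log\log n)$. This proves part (a).

In the grid format, the $j$th component of $\mathbf z(p)$ is an integer combination of six fixed numbers, namely the products of $\mu_j,\lambda_j,\lambda_j'$ with $\overline{\lambda_j},\overline{\lambda_j'}$. The coefficients have absolute value less than $4^{b_j}$. Thus $q_j\le(2t\,4^{b_j})^6$, and Eq. (10) gives $S+m\log\log n=\Omega(n\log n)$. A component with $b_j=0$ has $q_j=1$, so $m$ may be replaced by the number of components with $b_j\ge1$, which is at most $S$. This proves part (b).

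## 5 Conversions at bounded precision

### 5.1 From HolE to ComplEx in quadratic dimension

We first prove the last assertion of Theorem 2. For each ordered pair of indices $(u,v)$ and each entity $\mathbf x$, put $p=(x_u+x_v)/2$ and $q=(x_u-x_v)/2$. Both lie in $\{0,\pm1\}$. Give the entity the three components $(p,\,q,\,p+iq)$, and give the relation $\mathbf w$ the three components $w_{v-u}\,(1,-1,-i)$.

If $p',q'$ are the values for an object $\mathbf y$, these components contribute

$$w_{v-u}(pp'-qq'+qp'-pq')=w_{v-u}(p+q)(p'-q')=w_{v-u}x_uy_v$$

to the score. Summing over $(u,v)$ gives Eq. (3).

### 5.2 Necessity of almost quadratic dimension

We find an integer inner product inside $\mathcal G_n$ and bound its discrepancy. The use of such a bound against integer weights goes back to Hajnal et al. (1993). Integer inner products were studied by Chattopadhyay et al. (2019), and their signs by Hatami et al. (2022). For halfplanes defined by a product of two integers of size $M$, Ahmed et al. (2024) bound the discrepancy by about $M^{-1/2}$. We need a bound of order $M^{-2}$, which we obtain by using logarithmically many products.

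*The subgraph.* Let $K$ be the power of two with $1600\log n\le K<3200\log n$. Put $M=n/(4K)$ and $U=\{-M,\dots,M\}$. Define a relation $\mathbf w$ by $w_j=1$ if $2K$ divides $j$, and $w_j=-1$ otherwise.

Each residue class of indices modulo $2K$ has $2M$ elements. If $X_k$ and $Y_k$ are the sums of $\mathbf x$ and $\mathbf y$ over the $k$th class, then

$$\mathbf w\cdot(\mathbf x\star\mathbf y)=2\sum_kX_kY_k-\Big(\sum_kX_k\Big)\Big(\sum_kY_k\Big).$$

For each $\mathbf a\in U^K$, choose an entity $\mathbf x_{\mathbf a}$ with class sums $(2\mathbf a,-2\mathbf a)$. The score of $(\mathbf w,\mathbf x_{\mathbf a},\mathbf x_{\mathbf b})$ is then $16\,\mathbf a\cdot\mathbf b$. By Eq. (4), the integer

$$h(\mathbf a,\mathbf b)=\operatorname{Re}\big(\boldsymbol\omega_{\mathbf w}^{\rm T}\mathbf z(\mathbf x_{\mathbf a},\mathbf x_{\mathbf b})\big)$$

has the sign of $\mathbf a\cdot\mathbf b$ whenever $\mathbf a\cdot\mathbf b\neq0$.

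*A test matrix.* Let $\mathbf a,\mathbf a',\mathbf b,\mathbf b'$ be independent and uniform on $U^K$. For a matrix $\Psi$ indexed by $U^K\times U^K$, define

$$\|\Psi\|_\square^4=\mathbb E\,\Psi(\mathbf a,\mathbf b)\overline{\Psi(\mathbf a,\mathbf b')}\,\overline{\Psi(\mathbf a',\mathbf b)}\Psi(\mathbf a',\mathbf b').$$

The quantity $\|\Psi\|_\square$ is the Schatten 4-norm divided by $|U|^K$. It is thus a norm, and $|\mathbb E\,u(\mathbf a)v(\mathbf b)\Psi(\mathbf a,\mathbf b)|\le\|u\|_\infty\|v\|_\infty\|\Psi\|_\square$ for all functions $u,v$.

Let $\Phi(\mathbf a,\mathbf b)$ equal $\mathbf a\cdot\mathbf b$ when this is $\pm1$, and zero otherwise. The function $h$ is the real part of a sum of $m$ products $u(\mathbf a)v(\mathbf b)$ with $\|u\|_\infty\le2B^2$ and $\|v\|_\infty\le2\sqrt2B$. Therefore

$$\Pr[\mathbf a\cdot\mathbf b=1]\le\mathbb E[h\Phi]\le6B^3m\,\|\Phi\|_\square. \tag{11}$$

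*An exponential sum.* Write $\mathrm e(\theta)=e^{2\pi i\theta}$, and let $\langle\theta\rangle$ be the distance from $\theta$ to the nearest integer. We use the inequalities $8\langle\theta\rangle^2\le1-\cos2\pi\theta\le2\pi^2\langle\theta\rangle^2$.

Let $D$ be the difference of two independent uniform elements of $U$, so that $|D|\le2M$ and $\mathbb ED^2\ge2M^2/3$. Put

$$\varphi(\theta)=\mathbb E\cos(2\pi\theta D)=\Big(\frac{\sin\pi(2M+1)\theta}{(2M+1)\sin\pi\theta}\Big)^2.$$

If $\langle\theta\rangle\le1/(4M)$, then $1-\varphi(\theta)\ge8\langle\theta\rangle^2\mathbb ED^2$. Otherwise $\varphi(\theta)\le1/2$, because $2M\sin(\pi/(4M))\ge\sqrt2$. In either case,

$$1-\varphi(\theta)\ge\tfrac12\min(1,M^2\langle\theta\rangle^2).$$

Now let $g(\theta)=\mathbb E\,\varphi(\theta D)\ge0$ for $|\theta|\le1/2$. If $|\theta|\le1/(4M)$, then $\langle\theta D\rangle=|\theta D|$, and

$$1-g(\theta)\ge\tfrac12\,\mathbb E\Big[\frac{D^2}{4M^2}\Big]\min(1,M^4\theta^2)\ge\tfrac1{12}\min(1,M^4\theta^2).$$

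If $|\theta|>1/(4M)$, then

$$1-g(\theta)\ge\tfrac12\mathbb E\langle\theta D\rangle^2\ge\frac{1-\varphi(\theta)}{4\pi^2}\ge\frac1{80}.$$

Independence of the $K$ coordinates now gives

$$\|\mathrm e(\theta\,\mathbf a\cdot\mathbf b)\|_\square=g(\theta)^{K/4}\le\exp\big(-K\min(1,M^4\theta^2)/320\big). \tag{12}$$

For $M^{-2}\le|\theta|\le1/2$, this is at most $n^{-5}$.

*The two sides of Eq. (11).* Fourier inversion gives $\Phi=\int_{-1/2}^{1/2}(\mathrm e(-\theta)-\mathrm e(\theta))\,\mathrm e(\theta\,\mathbf a\cdot\mathbf b)\,d\theta$. By Eq. (12) and the triangle inequality,

$$\|\Phi\|_\square\le\int_{\mathbb R}4\pi|\theta|e^{-KM^4\theta^2/320}\,d\theta+2n^{-5}=O\Big(\frac1{KM^4}\Big). \tag{13}$$

Next let $\chi(\theta)=\mathbb E\,\mathrm e(\theta\,\mathbf a\cdot\mathbf b)$. It is the $K$th power of a real number, and $K$ is even, so $\chi\ge0$. Eq. (12) gives $\chi(\theta)\le n^{-5}$ for $1/6\le|\theta|\le1/2$. For $|\theta|\le1/(7\sqrt KM^2)$, we have $\chi(\theta)\ge1-2\pi^2\theta^2KM^4\ge1/2$. Since $\cos2\pi\theta\ge1/2$ for $|\theta|\le1/6$,

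$$\Pr[\mathbf a\cdot\mathbf b=1]=\int_{-1/2}^{1/2}\chi(\theta)\cos(2\pi\theta)\,d\theta\ge\frac1{14\sqrt KM^2}-n^{-5}. \tag{14}$$

Eqs. (11), (13), and (14) yield

$$B^3m=\Omega(\sqrt KM^2)=\Omega(n^2/\log^{3/2}n).$$

The bound $S=\Omega(n\log n)$ follows from this when $B\le n^{1/4}$, and from Eq. (5) otherwise.

*Polynomially many entities.* Sample $n^{16}$ rows $\mathbf a$ and $n^{16}$ columns $\mathbf b$ independently. The expected value of $\|\cdot\|_\square^4$ for the sampled submatrix of $\Phi$ is at most $\|\Phi\|_\square^4+2n^{-16}$. The fraction of its entries equal to 1 has mean $\Pr[\mathbf a\cdot\mathbf b=1]$ and variance at most $2n^{-16}$.

Since $KM^4\le n^4$, the inequalities of Markov and Chebyshev provide a sample for which Eqs. (13) and (14) hold up to constant factors. Eq. (11) for this sample uses only the relation $\mathbf w$ and the at most $3n^{16}$ entities $\mathbf x_{\mathbf a},\pm\mathbf x_{\mathbf b}$. This completes the proof of Theorem 2.

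### 5.3 From ComplEx to HolE in almost linear dimension

We now prove Theorem 3. The construction uses a progression-free set to isolate independent products, a device from fast matrix multiplication (Coppersmith and Winograd, 1990).

Each ComplEx component contributes four real products, since

$$\operatorname{Re}\big((\alpha+i\beta)(a+ib)(a'-ib')\big)=\alpha aa'+\alpha bb'+\beta ab'-\beta ba'.$$

Write each integer factor as a sum of $B$ elements of $\{0,\pm1\}$ and expand. With $k=4B^3m$, this gives

$$f_{\rm ComplEx}(r,s,o)=\sum_{j=1}^kc_j(r)\,p_j(s)\,q_j(o), \tag{15}$$

where the functions $c_j,p_j,q_j$ take values in $\{0,\pm1\}$.

Take $d_1,\dots,d_k\le R$ as in Section 2, and let $N\in\{7R,7R+1\}$ be odd. We first build vectors in $\{0,\pm1\}^N$. The vector of an entity $s$ has $p_j(s)$ at index $d_j$ and $q_j(s)$ at index $2d_j+2R$. The vector of a relation $r$ has $c_j(r)$ at index $d_j+2R$. All other components are zero.

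A nonzero term $w_{v-u}x_uy_v$ requires $v-u\equiv d_j+2R\pmod N$ for some $j$. The two sides differ by less than $7R$, so they are equal. Then $v-u>2R$, which forces $u=d_l$ and $v=2d_{j'}+2R$ for some $l,j'$. It follows that $d_j+d_l=2d_{j'}$, and so $j=l=j'$. The HolE score is therefore exactly Eq. (15).

It remains to remove the zeros. Identify $\mathbb Z_{4N}$ with $\mathbb Z_N\times\mathbb Z_4$, and replace each component $\xi$ by a block indexed by $\mathbb Z_4$. A component $\pm1$ becomes $\pm(1,1,1,1)$. A zero becomes $(1,-1,1,-1)$ in an entity vector and $(1,1,-1,-1)$ in a relation vector.

The DFTs of entity blocks are supported on $\{0,2\}$, and those of relation blocks on $\{0,1,3\}$. In every block the coefficient at frequency 0 is $4\xi$. By Eq. (3) in dimension 4, the blocks replacing $w_{v-u},x_u,y_v$ contribute $16\,w_{v-u}x_uy_v$. We thus obtain binary HolE of dimension $4N$ with $f_{\rm HolE}=16f_{\rm ComplEx}$.

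## 6 Conclusion

We have shown that the equivalence of HolE and ComplEx does not extend from real parameters to bits. Converting binary HolE to fixed-point ComplEx costs a factor of $\Theta(\log n)$ in storage in the worst case, and rounding the spectral representation attains this factor. With bounded integer components, HolE simulates ComplEx in almost linear dimension, while ComplEx needs almost quadratic dimension to simulate HolE.

These results are asymptotic and do not imply that ordinary floating-point precision is inadequate at practical dimensions. Two questions remain open. For arbitrary codebooks, the optimal storage lies between $n\log\log n$ and $n\log n$, and we have not determined it. In addition, Theorem 1 uses a graph of exponential size, and we do not know whether a polynomial-size graph suffices, as it does for the dimension bound in Theorem 2.
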